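\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bE}{\mathbb E}
\newcommand{\ox}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle#1|}
\newcommand{\cA}{\mathcal A}
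\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Qtwo}{Q^{\leftrightarrow}}
\newcommand{\Qone}{Q^{\rightarrow}}

\begin{document}

\title{\Large\textbf{The Value of Interaction in Distributed Similarity
Estimation\\ of Unitary Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two laboratories hold unknown $d$-dimensional unitary channels $U$ and $V$.
Using forward queries, local quantum memory and classical communication, they
wish to estimate the Choi overlap $|\tr[U^\dagger V]|^2/d^2$ to additive error
$\eps$ with probability $2/3$. We ask whether two-way communication saves
queries. For general channels it is known not to. For unitary channels, and for
every $d\ge2$ and every $\eps$ below a universal constant, we determine both the
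one-way and the two-way query complexity. When $\eps\ge1/d$, both are
$\Theta(\max\{\sqrt d/\eps,1/\eps^2\})$ per device. When $\eps\le1/d$, they are
\[
\Theta\!\left(\frac d\eps\right)\ \text{(one-way)}
\qquad\text{and}\qquad
\Theta\!\left(\frac{d^{3/2}}{\sqrt\eps}+\frac1\eps\right)\ \text{(two-way)}.
\]
A single reply attains the two-way bound. For $\eps\le d^{-3}$ it saves a factor
of order $d$ and gives a Heisenberg limit with no dependence on the dimension.
We also determine which unequal pairs of query budgets suffice, up to constants
and an additive $\cO(d\log d)$ in the smaller budget. The main new subroutine
estimates the modulus of the normalized trace of a unitary with
$\cO(d\log d+1/\eps)$ queries and no inverses. Our bounds also give a negative
answer to the question of Zheng, Wang, Yu, Xu and Zhang whether
$\cO(\sqrt d/\eps)$ queries always suffice for unitary channels.
\end{abstract}

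\tableofcontents

\section{Introduction}

Quantum processors that have no quantum link can still be compared, by running
experiments on each and exchanging the results. Zheng, Wang, Yu, Xu and
Zhang~\cite{ZWYXZ} formalized this as \emph{distributed similarity estimation of
quantum channels} (DSEC). They proved that estimating the normalized Choi
overlap of two general channels costs $\Theta(\max\{\sqrt d/\eps,1/\eps^2\})$
queries per device. Their lower bound allows any number of rounds, while their
algorithm is non-adaptive. In the worst case over general channels, neither
laboratory gains from seeing the other's data before choosing its experiments.

We show that this conclusion survives a promise of unitarity down to error
$1/d$, and fails below it.

\paragraph*{Problem setup.}
Alice can apply the channel $U(\cdot)U^\dagger$ and Bob the channel
$V(\cdot)V^\dagger$, where $U,V\in\mathrm U(d)$ are unknown. They use local
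operations and classical communication (LOCC), with arbitrary ancillas and
quantum memory. They have no shared entanglement, no inverse queries and no
controlled queries. The target is
\[
F(U,V):=\frac{\tr[J_UJ_V]}{d^2}=\frac{|\tr[U^\dagger V]|^2}{d^2},
\]
where $J_U$ is the unnormalized Choi operator. A pair of budgets $(T_A,T_B)$ is
\emph{achievable} if some protocol never exceeds these numbers of queries and,
for all $U,V$, estimates $F$ to additive error $\eps$ with probability at least
$2/3$. Let $\Qtwo(d,\eps)$ be the least $T$ for which $(T,T)$ is achievable.
Define $\Qone(d,\eps)$ in the same way for \emph{one-way} protocols, in which
Alice sends one message of any length, and Bob then makes his queries and
outputs the estimate.

\paragraph*{Why interaction might matter for unitaries.}
Unitary dynamics permit Heisenberg scaling, but a quantity is measured most
cheaply by an experiment designed for it. The quantity that Alice should measure
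depends on $V$, and the one that Bob should measure depends on $U$. A one-way
protocol lets only Bob tailor his experiment. Existing bounds do not tell us
what this costs. The $\eps$-dependent hard instances of~\cite{ZWYXZ} are not
unitary, and for unitaries that work proves the lower bound $\Omega(\sqrt d)$.
This leads to our question:
\begin{center}
\emph{How many queries does a reply from Bob save, and at what precision does it
start to help?}
\end{center}

\paragraph*{Our results.}
Throughout, $d\ge2$ and $0<\eps\le\eps_0:=10^{-5}$. All implicit constants are
universal.

\begin{theorem}[Main theorem]\label{thm:main}
If $\eps\ge1/d$, then $\Qone(d,\eps)$ and $\Qtwo(d,\eps)$ are both
$\Theta(\max\{\sqrt d/\eps,1/\eps^2\})$. If $\eps\le1/d$, then
\[
\Qone(d,\eps)=\Theta\!\left(\frac d\eps\right),\qquad
\Qtwo(d,\eps)=\Theta\!\left(\frac{d^{3/2}}{\sqrt\eps}+\frac1\eps\right).
\]
The two-way upper bound uses one message in each direction. The two-way lower
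bound holds for any finite number of rounds.
\end{theorem}

One device may be much more expensive to run than the other, so we also treat
unequal budgets.

\begin{theorem}[Unequal budgets]\label{thm:region}
Let $T_A\ge T_B$. The conditions in the last column of Table~\ref{tab} are
necessary for $(T_A,T_B)$ to be achievable. With larger constants they are
sufficient, provided that in the last two rows $T_B$ is also at least a large
constant times $d\log d$.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lccl@{}}
\toprule
\textbf{Precision}&\textbf{One-way}&\textbf{Two-way}&
\textbf{Two-way budgets, $T_A\ge T_B$}\\
\midrule
$\eps\ge d^{-1/2}$&$\sqrt d/\eps$&$\sqrt d/\eps$&
$T_B\gtrsim\eps^{-2}$ and $T_AT_B\gtrsim d/\eps^2$\\
$d^{-1}\le\eps\le d^{-1/2}$&$1/\eps^2$&$1/\eps^2$&
$T_B\gtrsim d$ and $T_A\gtrsim\eps^{-2}$\\
$\eps\le d^{-1}$&$d/\eps$&$d^{3/2}/\sqrt\eps+1/\eps$&
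$T_B\gtrsim\eps^{-1}$ and $T_A(T_B+d^2)\gtrsim d^3/\eps$\\
\bottomrule
\end{tabular}
\caption{DSEC for unitary channels with forward queries. The two middle columns
are tight up to constants. The last column is tight in the sense of
Theorem~\ref{thm:region}.}
\label{tab}
\end{table}

The upper bounds rest on a result about a single device. One can estimate
$|\tr W|/d$, and hence the average gate fidelity of an unknown unitary to a
known target, with $\cO(d\log d+1/\eps)$ forward queries
(Theorem~\ref{thm:trace}). In our two-way protocol the parties exchange coarse
tomographic estimates and use this subroutine to cancel both first-order errors.
Only the product of the two errors remains.

The lower bounds use two different instances. At low precision, we hide a weakly
biased family of phases in shared Haar-random blocks and show that few of these
phases are exposed. At high precision, we take unitaries near the identity whose
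generators are weakly correlated Gaussian matrices. Detecting the correlation
requires $\Omega(d^2)$ bits of information, and queries near the identity supply
information slowly.

\paragraph*{Related works.}
\begin{enumerate}
\item \textbf{\emph{Distributed comparison.}}
The closest work is~\cite{ZWYXZ}, which builds on distributed inner product
estimation for states~\cite{ALL}. The upper bound of Theorem~\ref{thm:main} for
$\eps\ge1/d$ is theirs. For unitaries they also note the tomographic bound
$\cO(d^2/\eps)$ and ask whether $\cO(\sqrt d/\eps)$ is possible. The
$\Omega(\sqrt d)$ bound was proved independently in~\cite{AGL}. We borrow the
random global phase from~\cite{ALL,ZWYXZ}, and our conjugation of Bob's state is
the familiar partial-transpose method~\cite{Harrow}. Separations between one-way
and two-way LOCC are known for other tasks, such as state
discrimination~\cite{Lim}.

\item \textbf{\emph{Estimation without inverses.}}
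Tang and Wright~\cite{TWinv} proved that normalized trace estimation needs
$\Omega(\min\{d,\eps^{-2}\})$ forward queries. Inverse-free amplitude estimation
gives the upper bound $\cO(\min\{d^{3/2}/\eps,\eps^{-2}\})$~\cite{Chen,HLSZY}.
He \emph{et al.}~\cite{HLSZY} also estimate all Pauli transfer matrix entries
with $\widetilde\cO(d/\eps)$ queries when $\eps\le d^{-3/2}$. In
Theorem~\ref{thm:trace} the dimension enters only additively. Its proof combines
quantum signal processing~\cite{MW} with the antisymmetric state, which was used
to estimate determinants in~\cite{AS}. Our Lemma~\ref{lem:triangular} adapts the
biased-phase argument of~\cite{TWinv} to two parties.

\item \textbf{\emph{Tomography and statistics.}}
We use the tomography algorithm of Haah, Kothari, O'Donnell and
Tang~\cite{HKOT}. Hard instances near the identity, analyzed by dimension
counting, appear in~\cite{HKOT,HLSZY}. To handle many rounds we use an
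inequality of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS}. First-order
correction of a plug-in estimate is a classical technique for quadratic
functionals~\cite{BR}.
\end{enumerate}

Section~\ref{sec:prelim} describes the model and the results we quote.
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds.
Section~\ref{sec:compare} assembles them into Theorems~\ref{thm:main}
and~\ref{thm:region}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
For a $d\times d$ matrix $X$, let $\tau(X):=\tr[X]/d$ and
$\kett X:=\sum_{i,j}X_{ij}\ket{ij}$. Thus $J_U=\kett U\braa U$ and
$F=|\tau(U^\dagger V)|^2$. The operator and Hilbert--Schmidt norms are $\|X\|$
and $\|X\|_2$, and $\langle X,Y\rangle:=\tr[X^\dagger Y]$. We write $a\gtrsim b$
for $a=\Omega(b)$. Logarithms are natural. A \emph{polynomial in $U$} involves
the entries of $U$ but not their conjugates.

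\subsection{Distributed Query Model}
Protocols have finitely many rounds, and instruments have finitely many
outcomes. The continuous measurements and messages in Section~\ref{sec:upper}
can be discretized with arbitrarily small loss. Shared randomness is free, since
Alice can put it in her first message.

In lower bounds we may assume that every outcome has one Kraus operator and is
announced. A transcript $\ell$ then leaves the laboratories in an unnormalized
product state $f_\ell(U)\ox g_\ell(V)$, whose squared norm is the probability of
$\ell$. The vectors $f_\ell$ and $g_\ell$ are polynomials of degrees at most
$T_A$ and $T_B$. A party who knows its own unitary can compute its conditional
state from the transcript, and so can sample its next message. Hence the
transcript is also that of a \emph{classical} randomized protocol with inputs
$U$ and $V$.

The next lemma is the decontrolling construction of Tang and
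Wright~\cite{TWctrl}, applied locally.

\begin{lemma}\label{lem:control}
Allowing controlled-$U$ and controlled-$V$ queries does not change the
achievable budgets, for any pattern of messages.
\end{lemma}
\begin{proof}
Alice adds a counter and a dummy register in state $\ket0$. To replace a
controlled query, she increments the counter if the control is $1$, and uses
controlled swaps to send the dummy through the device if the control is $0$. On
a transcript with $n$ queries her vector becomes
$\sum_cf_{\ell,c}(U)\ox\ket c\ox U^{n-c}\ket0$, where $f_{\ell,c}$ is the
degree-$c$ part of $f_\ell$. Its squared norm is
$\bE_\theta\|f_\ell(e^{i\theta}U)\|^2$ for uniform $\theta$. Bob does the same.
The result is the controlled protocol run on $(e^{i\theta}U,e^{i\theta'}V)$ for
random phases, and these phases do not affect $F$.
\end{proof}

\subsection{Known Results}

\begin{fact}[{\cite[Theorem~4.2]{ZWYXZ}}]\label{fact:dsec}
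$\Qone(d,\eps)=\cO(\max\{\sqrt d/\eps,1/\eps^2\})$.
\end{fact}

\begin{fact}[\cite{HKOT}]\label{fact:tomo}
For $0<\alpha\le1/2$, $\cO(d^2/\alpha)$ forward queries to $U$ suffice to output
a unitary $\hat U$ that satisfies
$\min_\theta\|\hat U-e^{i\theta}U\|\le\alpha$ with probability at least $0.99$.
\end{fact}

\begin{fact}[\cite{MW}]\label{fact:qsp}
Let $P$ be a complex polynomial of degree at most $n$ with $|P|\le1$ on the unit
circle. There is a circuit of $n$ controlled-$W$ queries, interleaved with gates
on the control qubit that depend only on $P$, whose $\bra0\cdot\ket0$ block is
$P(W)$ for every unitary $W$.
\end{fact}

\begin{fact}[{\cite[Eq.~(10), Theorems~4 and~5]{HLPS}}]\label{fact:sdpi}
Under $P^\rho$, let $(x_a,y_a)_{a\le n}$ be independent pairs of standard
Gaussians with correlation $\rho$. If $\Pi$ is the transcript of a classical
interactive randomized protocol with inputs $x$ and $y$, then
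$D(P^\rho_{y\Pi}\|P^0_{y\Pi})\le\rho^2I(\Pi;x,y)$, where the mutual information
is taken under $P^\rho$.
\end{fact}

\section{Lower Bound}\label{sec:lower}

We reduce two distinguishing problems to estimation, and then extend the
resulting bounds to all $d$ and $\eps$.

\subsection{Low Precision}

Set $\rho:=1000\eps$, $k:=\lceil100/\eps^2\rceil$ and
$m:=\lfloor d/(2k)\rfloor$, and assume $d\ge2k$.

\begin{problem}[Phases hidden in shared blocks]\label{pro:blocks}
Let $U_1,\dots,U_k\in\mathrm U(m)$ be independent Haar unitaries. The devices
implement
\[
U=I_{d-km}\oplus\bigoplus_{j=1}^kU_j,\qquad
V=I_{d-km}\oplus\bigoplus_{j=1}^k\bar\zeta_jU_j .
\]
Distinguish the following cases.
\begin{enumerate}
\item[0.] The $\zeta_j$ are independent uniform phases.
\item[1.] $\zeta_j=e^{i\theta}\xi_j$, where $\theta$ is uniform and the $\xi_j$
are independent with density $(1-\rho^2)/|1-\rho\xi|^2$ relative to the uniform
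law on the circle. In particular, $\bE\xi_j^r=\rho^{|r|}$ for all integers $r$.
\end{enumerate}
\end{problem}

Let $p_0,p_1$ be the transcript distributions of a protocol in the two cases.
For $t,s\in\mathbb N^k$, let $f_{\ell,t}$ and $g_{\ell,s}$ be the parts of
$f_\ell$ and $g_\ell$ that have degrees $t_j$ and $s_j$ in block $j$, for every
$j$. Conjugating Bob's vector does not change probabilities, and
\begin{equation}\label{eq:h}
f_\ell(U)\ox\overline{g_\ell(V)}=\sum_s\zeta^sh_{\ell,s}(U),\qquad
h_{\ell,s}(U):=f_\ell(U)\ox\overline{g_{\ell,s}(U)},
\end{equation}
where $\zeta^s=\prod_j\zeta_j^{s_j}$. Norms of functions are $L^2$ norms. Thus
$p_0(\ell)=\sum_s\|h_{\ell,s}\|^2$.

For an integer $r\ge0$, let $\cA_r\subseteq L^2(\mathrm U(m))$ be the closed
span of the matrix coefficients of those irreducible representations whose
highest weight has negative entries summing to at least $-r$. Put
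$\cA_{-1}=\{0\}$. These spaces increase with $r$. If $f,g$ are polynomials and
$\deg g\le r$, then $f\bar g\in\cA_r$, because every weight of
$U^{\ox t}\ox\bar U^{\ox r}$ has the stated property. Let $\Gamma_r$ be the
orthogonal projector onto $\cA_{r-1}$, and let $\Gamma_r^{(j)}$ act on the
variable $U_j$. Define
\[
q_j:=\sum_{\ell,s}\big\|\Gamma^{(j)}_{s_j}h_{\ell,s}\big\|^2 .
\]
Informally, $q_j$ is the weight on which a factor $\bar U_j$ from Bob cancels a
factor $U_j$ from Alice. The next lemma shows that the bias of $\zeta_j$ is
visible only through this weight.

\begin{lemma}\label{lem:triangular}
$\|p_0-p_1\|_{\rm TV}\le\rho^2\sum_jq_j$.
\end{lemma}
\begin{proof}
Consider first one block, with $\xi$ distributed as in Case~1. In the space of
functions of $(\xi,U_j)$, let $\cH_r$ be the closed span of $\xi^i\cA_i$ for
$0\le i\le r$, and let $\cH_{-1}=\{0\}$. For $r\ge1$, the function
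$\xi^r-\rho\xi^{r-1}$ has squared norm $1-\rho^2$ and is orthogonal to
$1,\xi,\dots,\xi^{r-1}$. For $a\in\cA_r$, write
\[
\xi^ra=\big[\xi^r(1-\Gamma_r)a+(\xi^r-\rho\xi^{r-1})\Gamma_ra\big]
+\rho\,\xi^{r-1}\Gamma_ra .
\]
The last term lies in $\cH_{r-1}$, and the bracket is orthogonal to $\cH_{r-1}$.
So the bracket is the projection of $\xi^ra$ onto $\cH_r\ominus\cH_{r-1}$. Its
squared norm is $\langle a,(1-\rho^2\Gamma_r)a\rangle$. This also holds for
$r=0$, where $\Gamma_0=0$.

Now average the squared norm of~\eqref{eq:h} over $\theta$. With
$|s|=\sum_js_j$, this gives
\[
p_1(\ell)=\sum_n\Big\|\sum_{|s|=n}\xi^sh_{\ell,s}\Big\|^2 .
\]
The spaces $\cK_s:=\bigotimes_j(\cH_{s_j}\ominus\cH_{s_j-1})$ are mutually
orthogonal, and every coordinate of $h_{\ell,s}$ lies in
$\bigotimes_j\cA_{s_j}$. If $s'\ne s$ and $|s'|=|s|$, then $s'_j<s_j$ for some
$j$, so $\xi^{s'}h_{\ell,s'}$ is orthogonal to $\cK_s$. Projecting the $n$th sum
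onto the spaces $\cK_s$ with $|s|=n$ therefore yields
\[
p_1(\ell)\ge\sum_s\Big\langle h_{\ell,s},
\prod_j\big(1-\rho^2\Gamma^{(j)}_{s_j}\big)h_{\ell,s}\Big\rangle
\ge p_0(\ell)-\rho^2\sum_{j,s}\big\|\Gamma^{(j)}_{s_j}h_{\ell,s}\big\|^2 .
\]
Sum the positive part of $p_0(\ell)-p_1(\ell)$ over $\ell$.
\end{proof}

\begin{lemma}\label{lem:q}
We have $\sum_jq_j\le T_B$. For all positive integers $K_A,K_B$, we also have
\[
\sum_jq_j\le\frac{4kK_AK_B}{m}+\frac{T_A}{K_A}+\frac{T_B}{K_B}.
\]
\end{lemma}
\begin{proof}
For fixed $s$, the functions $f_{\ell,t}\ox\bar g_{\ell,s}$ with different $t$
transform by different characters when the $U_j$ are multiplied by phases. They
are therefore orthogonal, and remain so after applying $1-\Gamma^{(j)}_{s_j}$.
Hence $w(\ell,t,s):=\|f_{\ell,t}\ox\bar g_{\ell,s}\|^2$ is a probability
distribution, supported on $|t|\le T_A$ and $|s|\le T_B$. Since $\Gamma_0=0$, we
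have $q_j\le w(s_j\ge1)$, which proves the first claim.

Fix $j$, let $\cG$ be the event $\{t_j\le K_A,\ s_j\le K_B\}$, and put
$\delta:=4K_AK_B/m$. We may assume $\delta<1$. Consider an auxiliary experiment
in which both parties have the blocks $U_i$ for $i\ne j$, while block $j$ is
$U_j$ for Alice and $U_j'$ for Bob. Each party keeps $k$ quantum counters, and
increments counter $i$ whenever its query register lies in block $i$. When the
incremented counter $j$ exceeds $K_A$ (for Bob, $K_B$), the identity acts on
block $j$ in place of the unknown unitary. The counters are measured at the end.

For all $U_j,U_j'$ this is a valid experiment. Its outcome $(\ell,t,s)$ has a
product vector, whose factors are homogeneous of degree $\min\{t_j,K_A\}$ in
$U_j$ and $\min\{s_j,K_B\}$ in $U_j'$. On $\cG$ these factors are $f_{\ell,t}$
and $g_{\ell,s}$. Let $w^{\rm sh}$ and $w^{\rm ind}$ be the averaged outcome
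distributions when $U_j'=U_j$ and when $U_j'$ is an independent Haar unitary.
Then $w^{\rm sh}(\cG)=w(\cG)$.

Apply Lemma~\ref{lem:harmonic} below to each pair of coordinates with the other
blocks fixed, and average over those blocks. For outcomes in $\cG$ it gives the
first inequality below. For outcomes outside $\cG$, after dropping the
projector, it gives the second:
\[
1-q_j\ge(1-\delta)\,w^{\rm ind}(\cG),\qquad
w^{\rm sh}(\cG^c)\ge(1-\delta)\,w^{\rm ind}(\cG^c).
\]
Adding them shows that $q_j\le\delta+w(t_j>K_A)+w(s_j>K_B)$. At most $T_A/K_A$
indices have $t_j>K_A$, and at most $T_B/K_B$ have $s_j>K_B$. Summing over $j$
completes the proof.
\end{proof}

\begin{theorem}\label{thm:low}
If $d\ge2\lceil100/\eps^2\rceil$ and $(T_A,T_B)$ is achievable, then
$\min\{T_A,T_B\}\gtrsim\eps^{-2}$ and $T_AT_B\gtrsim d/\eps^2$.
\end{theorem}
\begin{proof}
In Problem~\ref{pro:blocks}, put $\nu:=km/d\in[1/4,1/2]$ and
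$z:=k^{-1}\sum_j\bar\zeta_j$. Then
\[
F-(1-\nu)^2=2\nu(1-\nu)\re z+\nu^2|z|^2 .
\]
By Chebyshev's inequality, with probability at least $0.99$ the number $z$ is
within $\eps$ of $0$ in Case~0, and within $\eps$ of $\rho e^{-i\theta}$ in
Case~1. In Case~0 this gives $|F-(1-\nu)^2|\le\eps$. In Case~1 we also have
$|\cos\theta|\ge1/50$ with probability at least $0.98$, and then
\[
|F-(1-\nu)^2|\ge\tfrac38\cdot19\eps-\tfrac14(1001\eps)^2>3\eps .
\]
Testing whether the estimate lies within $2\eps$ of $(1-\nu)^2$ is thus correct
with probability at least $2/3-0.03$ in each case. So
$\|p_0-p_1\|_{\rm TV}\ge1/4$.

Lemmas~\ref{lem:triangular} and~\ref{lem:q} give $\rho^2T_B\ge1/4$. Exchanging
the parties gives $\rho^2T_A\ge1/4$. Now take
$K_A=\lceil16\rho^2T_A\rceil=\cO(\eps^2T_A)$, and define $K_B$ likewise. The
same lemmas give $1/8\le4\rho^2kK_AK_B/m$. Since $\rho^2k=\cO(1)$ and
$m\gtrsim d\eps^2$, we obtain $\eps^4T_AT_B\gtrsim d\eps^2$.
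\end{proof}

\subsection{High Precision}

Let $B_1,\dots,B_{d^2}$ be an orthonormal basis of the Hermitian matrices, and
let $\clip(u):=\max\{-1,\min\{u,1\}\}$. For $x\in\mathbb R^{d^2}$ and $\eta>0$,
define
\[
H(x):=\frac1{\sqrt d}\sum_ax_aB_a,\qquad
U_\eta(x):=e^{i\eta\clip(H(x))}.
\]
For standard Gaussian $x$, the matrix $H(x)$ is drawn from the Gaussian unitary
ensemble. For every $x$, we have $\|U_\eta(x)-I\|\le\eta$.

\begin{problem}[Correlated generators]\label{pro:gauss}
Fix $0<\alpha\le\beta\le1/240$ and $d\ge2\cdot10^4$. The devices implement
$U_\alpha(x)$ and $U_\beta(y)$. In the notation of Fact~\ref{fact:sdpi},
distinguish $(x,y)\sim P^0$ from $(x,y)\sim P^\rho$, where now $\rho:=10^4/d$.
\end{problem}

Let $b(y):=\bE_{x'}F(U_\alpha(x'),U_\beta(y))$ for an independent standard
Gaussian $x'$, and put $S:=F(U_\alpha(x),U_\beta(y))-b(y)$. The following
calculation is carried out in Appendix~\ref{app}.

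\begin{lemma}\label{lem:gap}
The mean of $S$ is $0$ under $P^0$ and at least $\rho\alpha\beta/10$ under
$P^\rho$. Its standard deviation is at most $16\alpha\beta/d$ in both cases.
\end{lemma}

Communication is unlimited in our model. What limits the transcript is the
information that the queries supply.

\begin{lemma}\label{lem:info}
Let $U,V$ be functions of a random variable $X$, with $\|U-I\|\le\alpha$ and
$\|V-I\|\le\beta$ always. Put $\Lambda:=\alpha T_A+\beta T_B$. For every
$0<q\le1/2$, the transcript satisfies
\[
I(\Pi;X)\le(3\Lambda+3)\log(1/q)+8d^2q .
\]
This holds even if controlled queries to $U^{\pm1}$ and $V^{\pm1}$ are allowed.
\end{lemma}
\begin{proof}
The transcript is obtained by measuring the unit vector
$\Psi:=\bigoplus_\ell f_\ell\ox g_\ell$. By Holevo's bound, $I(\Pi;X)$ is at
most the entropy of $\omega:=\bE\,\Psi\Psi^\dagger$.

Replace each query operator $O$ by $I+z(O-I)$, obtaining
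$\Psi(z)=\sum_jz^j\Psi_j$ with $\Psi(1)=\Psi$. Dividing Alice's modified queries
by $e^{|z|\alpha}$ and Bob's by $e^{|z|\beta}$ makes them contractions, after
which the squared norms of the branches sum to at most one. Each branch has been
divided by at most $e^{|z|\Lambda}$. Hence $\|\Psi(z)\|\le e^{|z|\Lambda}$, and
Cauchy's estimate on $|z|=2$ gives $\|\Psi_j\|\le e^{2\Lambda}2^{-j}$.

The vector $\Psi_j$ is a homogeneous polynomial of degree $j$ in $N:=4d^2$
variables, namely the entries of $U-I$ and $V-I$ and their conjugates. Let $L_j$
be the span of all values of $\Psi_0,\dots,\Psi_j$, and let $L_{-1}=\{0\}$. Then
$\dim(L_j\ominus L_{j-1})\le\binom{N+j-1}{j}$. On the union of the $L_j$, let
$\cN$ be the operator equal to $j$ on $L_j\ominus L_{j-1}$. It satisfies
$\tr[q^{\cN}]\le(1-q)^{-N}\le e^{2Nq}$.

The weight of $\Psi$ on $\{\cN\ge r\}$ is at most
$\|\sum_{j\ge r}\Psi_j\|^2\le4^{1+3\Lambda-r}$. Therefore
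\[
\tr[\omega\cN]\le\sum_{r\ge1}\min\{1,4^{1+3\Lambda-r}\}\le3\Lambda+3 .
\]
Since $D(\omega\,\|\,q^{\cN}/\tr[q^{\cN}])\ge0$, the entropy of $\omega$ is at
most $\tr[\omega\cN]\log(1/q)+\log\tr[q^{\cN}]$.
\end{proof}

\begin{theorem}\label{thm:high}
There are constants $c>0$ and $d_0$ such that, for $d\ge d_0$ and any error
$\eps>0$, every achievable pair satisfies
\[
(T_A+d^2)(T_B+d^2)\ge c\,d^3/\eps .
\]
Every one-way protocol satisfies $T_A+d^2\ge c\,d/\eps$, even if Bob knows $V$.
Both statements allow controlled queries to $U^{\pm1}$ and $V^{\pm1}$.
\end{theorem}
\begin{proof}
Suppose that $\alpha\le\beta\le1/240$ and $\eps\le\alpha\beta/d$. Run the
protocol on Problem~\ref{pro:gauss}, and include its output $\hat F$ in $\Pi$.
Guess $P^\rho$ if $\hat F-b(y)>500\alpha\beta/d$. By Lemma~\ref{lem:gap} and
Chebyshev's inequality, this function of $(y,\Pi)$ is correct with probability
at least $2/3-0.01$ in each case. Pinsker's inequality gives
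$D(P^\rho_{y\Pi}\|P^0_{y\Pi})\ge1/8$, so by Fact~\ref{fact:sdpi}
\[
I(\Pi;x,y)\ge\frac{d^2}{8\cdot10^8}.
\]
Lemma~\ref{lem:info} with $q=10^{-10}$ now shows that, for a constant $c_1>0$
and all large $d$,
\begin{equation}\label{eq:budget}
\alpha T_A+\beta T_B\ge c_1d^2 .
\end{equation}

By symmetry assume $T_A\ge T_B$. Let $c_2:=\min\{1/240,c_1/3\}$, and choose
$\alpha=c_2d^2/(T_A+d^2)$ and $\beta=c_2d^2/(T_B+d^2)$. These values
violate~\eqref{eq:budget}. Hence $\eps>\alpha\beta/d$, which is the first claim
with $c=c_2^2$.

For a one-way protocol, take $\Pi$ to be Alice's message alone. Bob's output is
a randomized function of $(y,\Pi)$, so the lower bound on $I(\Pi;x,y)$ is
unchanged. Only Alice's queries enter Lemma~\ref{lem:info},
so~\eqref{eq:budget} becomes $\alpha T_A\ge c_1d^2$. Keep the same $\alpha$ and
take $\beta=c_2$.
\end{proof}

\subsection{Lower Bound for All Dimensions and Precisions}

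\begin{corollary}\label{cor:lower}
Let $(T_A,T_B)$ be achievable, with $T_A\ge T_B$. Then:
\begin{enumerate}
\item[(a)] $T_B\gtrsim\eps^{-1}+\min\{d,\eps^{-2}\}$;
\item[(b)] $T_A\gtrsim\min\{d^2,\eps^{-2}\}$;
\item[(c)] $T_AT_B\gtrsim d/\eps^2$ if $\eps\ge d^{-1/2}$;
\item[(d)] $T_A(T_B+d^2)\gtrsim d^3/\eps$ if $\eps\le1/d$.
\end{enumerate}
Moreover, if $\eps\le1/d$, the sender in a one-way protocol needs
$\Omega(d/\eps)$ queries.
\end{corollary}
\begin{proof}
(a) Take $U=I$ and
$V=I_{\lceil d/2\rceil}\oplus e^{i\theta}I_{\lfloor d/2\rfloor}$, with
$\theta\in\{\pi/2,\pi/2+10\eps\}$. The two overlaps differ by at least
$\frac49\sin(10\eps)>2\eps$, while the two unitaries differ by at most $10\eps$
in norm. A hybrid argument gives $T_B\gtrsim1/\eps$. This already proves every
claim of the corollary for bounded $d$, so assume $d$ is large. If
$d\ge2\lceil100/\eps^2\rceil$, apply Theorem~\ref{thm:low}. Otherwise
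$\eps<20/\sqrt d$, and that theorem at error $20/\sqrt d$ gives $T_B\gtrsim d$.

(b) Let $d':=\lfloor\min\{d/2,c/(64\eps)\}\rfloor$, with $c$ from
Theorem~\ref{thm:high}. If $d'<d_0$, the claim only asks for $T_A\gtrsim1$.
Otherwise put $r:=\lfloor d/(2d')\rfloor$ and fix a traceless unitary $Y$ of
dimension $d-rd'\ge2$. For $U',V'\in\mathrm U(d')$,
\[
F\big((U'\ox I_r)\oplus I,\ (V'\ox I_r)\oplus Y\big)=(rd'/d)^2F(U',V'),
\qquad rd'/d\ge1/4 .
\]
A padded query costs one controlled query. So the same budgets achieve error
$16\eps\le c/(4d')$ in dimension $d'$, and Theorem~\ref{thm:high} gives
$T_A\ge d'^2$. The argument applies equally to the sender of a one-way protocol,
whichever budget is larger.

(c) Either Theorem~\ref{thm:low} applies, or $d=\Theta(\eps^{-2})$ and (a)
suffices.

Finally, if $\eps\le1/d$, then (b) gives $T_A\gtrsim T_A+d^2$.
Theorem~\ref{thm:high} then yields (d) and the one-way claim.
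\end{proof}

\subsection{Technical Lemma}

\begin{lemma}\label{lem:harmonic}
If $f,g$ are homogeneous polynomials on $\mathrm U(m)$ of degrees $t,s$, then
\[
\|(1-\Gamma_s)(f\bar g)\|^2\ge\Big(1-\frac{4ts}{m}\Big)\|f\|^2\|g\|^2 .
\]
\end{lemma}
\begin{proof}
If $ts=0$, then $\Gamma_s(f\bar g)=0$ and equality holds. We may therefore
assume $0<4ts<m$, which implies $t+s\le m/2$. Expand
\[
f(U)=\sum_{\lambda\vdash t}\tr[A_\lambda\pi_\lambda(U)],\qquad
g(U)=\sum_{\mu\vdash s}\tr[C_\mu\pi_\mu(U)].
\]
By Schur orthogonality,
$\|f\|^2=\sum_\lambda\|A_\lambda\|_2^2/\dim\pi_\lambda$, and similarly for $g$.

Write $[\lambda',\mu']$ for the irreducible representation with highest weight
$(\lambda'_1,\lambda'_2,\dots,-\mu'_2,-\mu'_1)$. Since $m\ge t+s$, each
constituent of $\pi_\lambda\ox\bar\pi_\mu$ is some $[\lambda',\mu']$, where
$\lambda'$ and $\mu'$ arise by deleting the same number $r$ of boxes from
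$\lambda$ and $\mu$. The constituent with $r=0$ occurs exactly
once~\cite{Koike}. Let $P$ project onto it, and put
$X:=A_\lambda\ox\bar C_\mu$. The projector $1-\Gamma_s$ keeps exactly the
constituents with $r=0$, and these are inequivalent for different
$(\lambda,\mu)$. Hence
\begin{equation}\label{eq:top}
\|(1-\Gamma_s)(f\bar g)\|^2
=\sum_{\lambda,\mu}\frac{\|PXP\|_2^2}{\dim[\lambda,\mu]}
\ge\sum_{\lambda,\mu}\frac{\|PXP\|_2^2}{\dim\pi_\lambda\,\dim\pi_\mu}.
\end{equation}

Let the matrix units $e_{xy}$ act through the Lie algebra, and define
$Z:=\sum_{x,y}\pi_\lambda(e_{xy})\ox\overline{\pi_\mu(e_{xy})}$. The Casimir
element $\sum_{x,y}e_{xy}e_{yx}$ acts on $[\lambda',\mu']$ as the sum of
$m+2(j-i)$ over the boxes $(i,j)$ of both diagrams. On
$\pi_\lambda\ox\bar\pi_\mu$ it equals the sum of the two separate Casimirs minus
$2Z$. So $Z$ acts on $[\lambda',\mu']$ as the sum of $m/2+j-i$ over the $2r$
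deleted boxes, which is at least $r(m-t-s)$. Consequently $1-P\preceq2Z/m$.

For a state $\sigma$ on $\pi_\lambda\subseteq(\mathbb C^m)^{\ox t}$, the matrix
with entries $\tr[\sigma\pi_\lambda(e_{xy})]$ is the transposed sum of the $t$
one-site marginals. It is positive semidefinite with trace $t$. The expectation
of $Z$ in a product state is thus the inner product of two positive semidefinite
matrices with traces $t$ and $s$, and is at most $ts$. Since $XX^\dagger$ and
$X^\dagger X$ are product operators,
\[
\|PXP\|_2^2\ge\|X\|_2^2-\|(1-P)X\|_2^2-\|X(1-P)\|_2^2
\ge(1-4ts/m)\|X\|_2^2 .
\]
Substitute this into~\eqref{eq:top}.
\end{proof}

\section{Upper Bound}\label{sec:upper}

By Lemma~\ref{lem:control}, we may use controlled forward queries throughout
this section.

\subsection{Trace Estimation without Inverses}

Let $\ket{\mathrm A}\in(\mathbb C^d)^{\ox d}$ be the totally antisymmetric unit
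vector. It satisfies $X^{\ox d}\ket{\mathrm A}=\det(X)\ket{\mathrm A}$ for every
matrix $X$. Applying $e^{it(W+W^\dagger)/2}$ to all $d$ registers would produce
the phase $e^{it\re\tr W}$, but this operator involves negative powers of $W$.
Multiplying it by a suitable power $W^M$ makes the negative powers negligible.
On $\ket{\mathrm A}$ the extra factor is only the global phase $\det(W)^M$.

\begin{theorem}\label{thm:trace}
For $0<\eta<1$, $\cO(d\log d+1/\eta)$ controlled queries to $W\in\mathrm U(d)$
suffice to estimate $\tau(W)$ to error $\eta$ with probability at least $0.99$.
The same number of uncontrolled queries suffices for $|\tau(W)|$. No inverse
queries are used.
\end{theorem}
\begin{proof}
It is enough to estimate $x:=\re\tau(W)\in[-1,1]$, since replacing $W$ by $-iW$
gives the imaginary part. For a large constant $C$, put
\[
N:=\lceil C/\eta\rceil,\qquad\delta:=\frac1{Cd},\qquad
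M:=\lceil2N/d+\log(2/\delta)\rceil .
\]
For $0\le n<N$, let $\phi_n(z):=\exp\big(in(z+z^{-1})/(2d)\big)$. On the circles
$|z|=e^{\pm1}$ we have $|\phi_n|\le e^{2N/d}$, so its $j$th Laurent coefficient
has modulus at most $e^{2N/d-|j|}$. Truncation to $|j|\le M$ therefore has error
at most $\delta$ on the unit circle. Multiply the truncation by
$z^M/(1+\delta)$. The result is a polynomial $P_n$ of degree at most $2M$ with
\[
|P_n(z)|\le1,\qquad|P_n(z)-z^M\phi_n(z)|\le2\delta\qquad(|z|=1).
\]
Taking the product over the eigenvalues of $W$ gives
\begin{equation}\label{eq:det}
\big|\det P_n(W)-\det(W)^Me^{inx}\big|\le2d\delta=2/C .
\end{equation}

Prepare $N^{-1/2}\sum_n\ket n\ox\ket{\mathrm A}\ox\ket0^{\ox d}$. To each of the
$d$ registers and its own control qubit, apply the circuit of
Fact~\ref{fact:qsp} for $P_n$. Only the single-qubit gates depend on $n$, so
this takes $2Md=\cO(1/\eta+d\log d)$ queries in total. By~\eqref{eq:det}, the
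inner product of the resulting unit vector with
\[
\det(W)^M\,N^{-1/2}\sum_ne^{inx}\ket n\ox\ket{\mathrm A}\ox\ket0^{\ox d}
\]
has real part at least $1-2/C$. On this ideal state, measuring the first
register in the Fourier basis is standard phase estimation. It returns $x$ to
within $\eta/2$, except with probability $\cO(1/(N\eta))=\cO(1/C)$. For large
$C$ the actual failure probability is thus below $0.005$. The uncontrolled
statement follows from the proof of Lemma~\ref{lem:control}.
\end{proof}

Sampling gives the alternative bound $\cO(\eta^{-2})$. Together with the lower
bounds $\Omega(\min\{d,\eta^{-2}\})$ of~\cite{TWinv} and $\Omega(1/\eta)$, this
determines the forward query complexity of normalized trace estimation up to a
factor $\log d$. It is $\Theta(1/\eta)$ once $\eta\le1/(d\log d)$.

\subsection{High Precision}

We first make the tomography error isotropic. Alice draws independent Haar
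unitaries $R,R'$, runs Fact~\ref{fact:tomo} on $RUR'$ to obtain $\tilde U$, and
sets $\hat U:=R^\dagger\tilde UR'^\dagger$. Bob obtains $\hat V$ in the same
way. The two-way protocol is as follows.
\begin{enumerate}
\item Alice computes $\hat U$ at accuracy $\alpha$ and sends it.
\item Bob computes $\hat V$ at accuracy $\beta$. He estimates
$\kappa_B:=\tau(V^\dagger\hat V)$ and $\tau(\hat U^\dagger V)$ to error $\eta$,
and replies with these estimates and $\hat V$.
\item Alice estimates $\kappa_A:=\tau(U^\dagger\hat U)$ and
$\tau(U^\dagger\hat V)$ to error $\eta$. She substitutes the four estimates into
\begin{equation}\label{eq:estimator}
\chi:=\frac{\bar\kappa_A\,\tau(U^\dagger\hat V)+\kappa_B\,\tau(\hat U^\dagger V)
-\tau(\hat U^\dagger\hat V)}{\bar\kappa_A\kappa_B}
\end{equation}
and outputs the squared modulus.
\end{enumerate}
Up to complex conjugation, each estimated quantity is the normalized trace of
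the party's own unitary times a known unitary. Theorem~\ref{thm:trace} therefore
applies. In the one-way variant, Alice sends $\hat U$ and her estimate of
$\kappa_A$, and Bob outputs his estimate of
$|\tau(\hat U^\dagger V)/\bar\kappa_A|^2$.

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in(0,1/2]$ and $\eta\in(0,1/10]$. The two-way protocol uses
$\cO(d^2/\alpha+1/\eta)$ queries to $U$ and $\cO(d^2/\beta+1/\eta)$ to $V$, and
has error $\cO(\eta+\alpha\beta/d)$. The one-way protocol uses
$\cO(d^2/\alpha+1/\eta)$ queries to $U$ and $\cO(d\log d+1/\eta)$ to $V$, and
has error $\cO(\eta+\alpha/d)$. Each error bound holds with probability at least
$0.9$.
\end{theorem}
\begin{proof}
The query counts follow from Fact~\ref{fact:tomo} and Theorem~\ref{thm:trace}.
Define the traceless errors $E_A:=U^\dagger\hat U-\kappa_AI$ and
$E_B:=V^\dagger\hat V-\kappa_BI$, and let $W:=U^\dagger V$. Expanding the
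products gives the exact identities
\begin{equation}\label{eq:identity}
\tau(W)-\chi=\frac{\tau(E_A^\dagger WE_B)}{\bar\kappa_A\kappa_B},\qquad
\frac{\tau(\hat U^\dagger V)}{\bar\kappa_A}-\tau(W)
=\frac{\tau(E_A^\dagger W)}{\bar\kappa_A}.
\end{equation}
When the tomography runs succeed, we have $|\kappa_A|,|\kappa_B|\ge1/2$,
$\|E_A\|_2\le\alpha\sqrt d$ and $\|E_B\|_2\le\beta\sqrt d$.

Put $K:=(RUR')^\dagger\tilde U$, so that $U^\dagger\hat U=R'KR'^\dagger$. The
matrix $RUR'$ is independent of $R'$, and hence so is $K$. Success of Alice's
tomography depends only on $K$. Conjugation acts irreducibly on the traceless
matrices, so for every fixed $X$ Schur orthogonality gives
\[
\bE_{R'}|\tau(E_A^\dagger X)|^2\le\frac{\|E_A\|_2^2\,\|X\|_2^2}{d^2(d^2-1)} .
\]
Condition on $K$ and $E_B$, and take $X=WE_B$ or $X=W$. By Markov's inequality,
the two right-hand sides of~\eqref{eq:identity} are $\cO(\alpha\beta/d)$ and
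$\cO(\alpha/d)$, each with conditional probability at least $0.99$. The
denominators are bounded away from zero, so substituting the estimated traces
adds error $\cO(\eta)$. Taking squared moduli changes the error by at most a
constant factor. There are at most seven failure events, each of probability at
most $0.01$.
\end{proof}

\subsection{Unequal Budgets at Low Precision}

The remaining cases of Theorem~\ref{thm:region} use the symmetric collective
measurement, as in~\cite{ALL,ZWYXZ}, but on Alice's side only.

\begin{proposition}\label{prop:unequal}
For a sufficiently large constant $C$, one-way protocols achieve the following
budgets.
\begin{enumerate}
\item[(i)] If $\eps\ge d^{-1/2}$: any $T_A,T_B\ge C/\eps^2$ with
$T_AT_B\ge Cd/\eps^2$.
\item[(ii)] If $\eps\ge1/d$: any $T_A\ge C/\eps^2$ and $T_B\ge Cd\log d$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $u,v\in\mathbb C^D$ be unit vectors. Alice measures $T=T_A$ copies of $u$
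with the covariant measurement, whose outcome $\phi$ has density proportional to
$|\langle\phi|u\rangle|^{2T}$. Then $\phi=ae^{i\theta}u+\sqrt{1-a^2}\,w$, where
$a^2\sim\mathrm{Beta}(T+1,D-1)$ and $w$ is an independent uniform unit vector in
$u^\perp$. Put $a_0^2:=\bE a^2=(T+1)/(T+D)$. We have
\[
\Var(a^2)\le\frac{a_0^4}{T+1},\qquad
\bE\big[(1-a^2)|\langle w|v\rangle|^2\big]\le\frac{a_0^2}{T+1}.
\]
Hence $|\langle\phi|v\rangle|/a_0=|\langle u|v\rangle|+\cO(T_A^{-1/2})$ with
probability at least $0.99$. Alice sends $\phi$. Bob estimates
$\langle\phi|v\rangle$, divides by $a_0$, and outputs the squared modulus.

(i) Take $u=U\psi$ and $v=V\psi$ for a shared Haar-random $\psi\in\mathbb C^d$.
The second Haar moment gives
$\bE|\langle u|v\rangle-\tau(U^\dagger V)|^2\le1/(d+1)$. Bob uses Hadamard
tests, with error $\cO(T_B^{-1/2})$. With probability at least $0.9$, the total
error in $|\tau(U^\dagger V)|$ is
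\[
\cO\!\left(\frac1{\sqrt d}+\frac1{\sqrt{T_A}}
+\sqrt{\frac{T_A+d}{T_AT_B}}\right).
\]
This proves (i) when $\eps\sqrt d$ exceeds a large constant. Otherwise
$\sqrt d/\eps=\cO(\eps^{-2})$, and Fact~\ref{fact:dsec} applies.

(ii) Take $u=\kett U/\sqrt d$ and $v=\kett V/\sqrt d$, and write
$\phi=\kett X/\sqrt d$. We may write $w=\kett{G'}/\|G'\|_2$, where
$G'=G-\tau(U^\dagger G)U$ and $G$ has independent standard complex Gaussian
entries. With probability at least $0.99$, $\|G'\|\le2\|G\|=\cO(\sqrt d)$ and
$\|G'\|_2\gtrsim d$, so $\|X\|=\cO(1)$. By the singular value decomposition,
$X/\|X\|$ is the average of two unitaries. Theorem~\ref{thm:trace} then lets Bob
estimate $\langle\phi|v\rangle=\tau(X^\dagger V)$ to error $c'/d$ with
$\cO(d\log d)$ queries, for any fixed $c'>0$. After division by $a_0$, this
error is at most $c'(1/d+T_A^{-1/2})\le2c'\eps$. Choose $c'$ small and then $C$
large.
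\end{proof}

\section{Comparison of One-Way and Two-Way Protocols}\label{sec:compare}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\eps\ge1/d$, combine Fact~\ref{fact:dsec} with parts (b) and (c) of
Corollary~\ref{cor:lower}, using $\Qtwo\le\Qone$.

Let $\eps\le1/d$. Parts (a), (b) and (d) give $\Qtwo\gtrsim1/\eps$,
$\Qtwo\gtrsim d^2$, and hence $(\Qtwo)^2\gtrsim d^3/\eps$. The last statement of
the corollary gives $\Qone\gtrsim d/\eps$. For the upper bounds, apply
Theorem~\ref{thm:upper} with $\eta=c'\eps$ for a small constant $c'$. Take
$\alpha=\beta=c'\sqrt{d\eps}$ in the two-way protocol, and $\alpha=c'd\eps$ in
the one-way protocol.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Necessity is Corollary~\ref{cor:lower}. Sufficiency in the first two rows is
Proposition~\ref{prop:unequal}. For the last row, suppose that
$T_B\ge C(1/\eps+d\log d)$ and $T_A(T_B+d^2)\ge Cd^3/\eps$. Fix a constant
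$C_1\ge1$ such that half of any budget $T\ge C_1d^2$ pays for tomography at
accuracy $C_1d^2/(2T)$. If $T_B\ge C_1d^2$, run the two-way protocol at these
accuracies, for which $\alpha\beta/d=\cO(\eps/C)$. Otherwise
$T_A\ge Cd/((C_1+1)\eps)$, and we run the one-way protocol with
$\alpha/d=\cO(\eps/C)$. For large $C$, the remaining queries pay for the trace
estimates.
\end{proof}

For $\eps\le1/d$, the saving from interaction is therefore
\[
\frac{\Qone(d,\eps)}{\Qtwo(d,\eps)}
=\Theta\!\left(\min\left\{\frac1{\sqrt{d\eps}},\,d\right\}\right).
\]
Equivalently, with $T\ge d^2$ queries per device, the best error has order $d/T$
for one-way protocols and $d^3/T^2+1/T$ for two-way protocols. In the window
$d^2\le T\le d^3$, the two-way error falls as $T^{-2}$.

Theorem~\ref{thm:main} also settles the question in~\cite{ZWYXZ}. The bound
$\cO(\sqrt d/\eps)$ holds exactly when $\eps=\Omega(d^{-1/2})$ or
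$\eps=\cO(d^{-2})$. At $\eps=1/d$ the true cost is $\Theta(d^2)$, which is
larger by a factor $\sqrt d$.

\section{Discussion}

For unitary channels, interaction saves no more than a constant factor until the
budget is large enough for tomography. Past that point, one reply gives the full
advantage of unlimited interaction. The separation is not caused by the lack of
inverse queries. Theorem~\ref{thm:high}, the padding argument and the hybrid
argument all allow them, so Theorem~\ref{thm:main} is unchanged by inverse
access when $\eps\le d^{-1/2}$.

We have not determined whether the term $d\log d$ in Theorems~\ref{thm:region}
and~\ref{thm:trace} can be reduced to $d$. Our high-precision protocols also
assume exact unitarity and keep $d$ registers coherent in each laboratory. It
would be useful to know how much of the saving survives weak noise or a smaller
quantum memory.

\appendix
\section{Proof of Lemma~\ref{lem:gap}}\label{app}

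Let $\sigma_\eta(x):=J_{U_\eta(x)}/d$ and $\sigma_0:=J_I/d$. These are pure
states, and $S=\langle\sigma_\alpha(x)-\bE\sigma_\alpha,\sigma_\beta(y)\rangle$.
In particular, $S$ has mean zero under $P^0$.

\paragraph*{Variance.}
Let $H,H'$ be Hermitian with eigenpairs $(h_i,u_i)$ and $(h'_j,u'_j)$. For an
$\eta$-Lipschitz function $g:\mathbb R\to\mathbb C$,
\[
\|g(H)-g(H')\|_2^2=\sum_{i,j}|g(h_i)-g(h'_j)|^2|\langle u_i|u'_j\rangle|^2
\le\eta^2\|H-H'\|_2^2 .
\]
Thus $x\mapsto\kett{U_\eta(x)}/\sqrt d$ is $(\eta/d)$-Lipschitz, and
$\sigma_\eta$ is $(2\eta/d)$-Lipschitz in Hilbert--Schmidt norm. We also have
$\|\sigma_\eta-\sigma_0\|_2\le2\eta$. Since
$F=1-\frac12\|\sigma_\alpha(x)-\sigma_\beta(y)\|_2^2$, almost everywhere
\begin{align*}
|\nabla_xS|&\le\|\sigma_\alpha(x)-\sigma_\beta(y)\|_2\cdot\frac{2\alpha}d
\le\frac{8\alpha\beta}d,\\
|\nabla_yS|&\le\|\sigma_\alpha(x)-\bE\sigma_\alpha\|_2\cdot\frac{2\beta}d
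\le\frac{8\alpha\beta}d .
\end{align*}
In both cases the covariance matrix of $(x,y)$ is at most $2I$. The Gaussian
Poincar\'e inequality gives $\Var S\le256\alpha^2\beta^2/d^2$.

\paragraph*{Mean.}
For matrix-valued functions $X,Y$ of a standard Gaussian vector, let
$X^{(j)},Y^{(j)}$ be their Hermite components of degree $j$. Mehler's formula
states that
\[
\Cov_\rho(X,Y):=\bE_{P^\rho}\langle X(x),Y(y)\rangle-\langle\bE X,\bE Y\rangle
=\sum_{j\ge1}\rho^j\,\bE\langle X^{(j)}(x),Y^{(j)}(x)\rangle .
\]
It follows that $|\Cov_\rho(X,Y)|\le\rho\,(\bE\|X\|_2^2\,\bE\|Y\|_2^2)^{1/2}$
and $\Cov_\rho(X,X)\ge\rho\,\bE\|X^{(1)}\|_2^2$.

Put $H=H(x)$ and $H_c:=\clip(H)$. Since $\|H_c\|\le1$, Taylor's theorem gives
$\sigma_\eta=\sigma_0+\eta G+R_\eta$, where
\[
G=\frac id\big(\kett{H_c}\braa I-\kett I\braa{H_c}\big),\qquad
\|G\|_2\le2,\qquad\|R_\eta\|_2\le2\eta^2 .
\]
Expanding bilinearly and using $\alpha\le\beta\le1$, we obtain
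\begin{equation}\label{eq:mean}
\bE_{P^\rho}S=\Cov_\rho(\sigma_\alpha,\sigma_\beta)
\ge\rho\alpha\beta\big(\bE\|G^{(1)}\|_2^2-12\beta\big).
\end{equation}
The function $L(x):=\kett H\braa I/d$ is linear in $x$, and
$\bE\|L\|_2^2=\bE\tau(H^2)=1$. By Cauchy--Schwarz,
\[
\big(\bE\|G^{(1)}\|_2^2\big)^{1/2}\ge|\bE\langle L,G\rangle|
=\big|\bE[\tau(HH_c)-\tau(H)\tau(H_c)]\big| .
\]
For real $u$ we have $u\clip(u)\ge u^2-u^4/4$. Wick's formula gives
$\bE\tau(H^4)=2+d^{-2}$ and $\bE[\tau(H)^2]=d^{-2}$. The right-hand side above
is therefore at least $\frac12-\frac1{4d^2}-\frac1d\ge0.4$. Since
$12\beta\le0.05$, Eq.~\eqref{eq:mean} gives
$\bE_{P^\rho}S\ge\rho\alpha\beta/10$. \qed

\end{document}
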